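# How Long Must Pull Counts Stay Secret? A Sharp Threshold for Self-Financing Experience Markets in Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the experience market of Gao et al., pull counts are shown for free and rewards are sold. Counts reveal which arm is good, so a customer can imitate instead of paying. We determine how well a market with this information structure can learn when participation is voluntary and it must break even in expectation. Our model has $T$ Bayesian agents who each pull once and a broker with binding contracts. The number of arms is fixed, rewards are Gaussian, and their means have a positive Lipschitz prior density on a cube. Counts become public after $\omega$ rounds. If the prior means are not all equal, there is a sharp threshold $\omega^*=(\kappa/G)\ln T$. Any constant factor above it, posted prices attain the unconstrained optimal Bayesian regret, including the leading constant of its $\ln^2T$ growth. Below it, the optimal regret is $T\exp(-(1+o(1))\omega G/\kappa)$ as $\omega\to\infty$. Here $G$ is the value of knowing the best arm, and $\kappa$ is the value of a noiseless scheduling problem, which we solve explicitly for two arms. If the prior means are equal, regret $O(\ln^2T)$ needs no payments. If rewards are published along with the counts, polylogarithmic regret requires a delay of order $\ln^2T$.**

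***Index Terms*—Multi-armed bandits, experience trading, incentivized exploration, imitation, posted prices.**

## I. Introduction

When many agents face the same Multi-Armed Bandit (MAB), one agent's exploration is useful to all the others. Gao et al. [1] proposed to reward it through a market. A seller advertises how often she pulled each arm and posts a price, and a buyer pays to see the rewards. Their analysis bounds the regret of agents who follow prescribed trading rules. It leaves open whether rational agents would buy, and whether their payments could cover the cost of exploration.

The obstacle is that the advertisement gives away much of the product, an instance of Arrow's information paradox [2]. Jung, Kannan and Lutz [3] showed that an observer who copies the most-pulled arm of a UCB learner has bounded regret. A market must therefore recover its costs before imitators catch up, or explore in a way that gives them no advantage.

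The standard models of incentivized exploration lie on either side of this problem. When the past is hidden, recommendations can induce exploration without money [4]–[6]. When pulls and rewards are both public, exploration has to be paid for [7], [8]. The information structure of [1], with public pulls and private rewards, is the case in between.

We solve this case asymptotically for one-time Bayesian agents, a fixed number of Gaussian arms, and any positive Lipschitz prior density on a cube. The main idea is that exploring several arms is free as long as the public cannot tell which of them is better. The broker pays to settle some easy instances, chosen so that the arms are tied in the public's posterior on the rest. It then explores the hard instances, which account for almost all of the regret, almost without disturbing the tie.

Under these assumptions, our contributions are as follows.

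1) We determine the optimal regret when pulls become public after $\omega$ rounds and the broker has an outside subsidy $S\ge0$. Let $F=S+\omega G$. If $F\ge(\kappa+\epsilon)\ln T$ for a fixed $\epsilon>0$, the regret is asymptotic to that of an unconstrained planner. If $F\to\infty$ and $F\le\kappa\ln T$, it is $Te^{-(1+o(1))F/\kappa}$ (Theorem 1). Posted prices attain these bounds, and the lower bounds cover all mechanisms with voluntary participation.
2) We show that $\kappa$ is finite and vanishes exactly when the prior means are equal. For two arms we give a closed form (Theorem 2).
3) We show that selling rewards is much more effective than sharing them. If rewards are also published, the optimal regret is $Te^{-\Theta(\sqrt F)}$ when $F\to\infty$ and $F=o(\ln^2T)$ (Theorem 3).
4) With no payments and all past pulls visible, sublinear regret is possible if and only if the prior means are equal. In that case $O(\ln^2T)$ is attainable (Theorem 4).

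Section II gives the model, and Section III proves the threshold theorem. Section IV evaluates the threshold and compares the market with two baselines. Sections V and VI discuss related work and conclude.

## II. Preliminaries

### A. Market Model

There are $K\ge2$ arms. Their mean rewards, net of pulling costs, form a vector $\theta\in[0,1]^K$. Its prior density $f$ is commonly known, Lipschitz, and bounded away from zero on the cube. Correlation between arms is allowed. A pull of arm $a$ returns $\theta_a$ plus independent standard Gaussian noise. We regard each arm's reward sequence as drawn in advance.

Let $a^*$ be the best arm, $\theta^*$ its mean, and $\Delta_a=\theta^*-\theta_a$. Let $\operatorname{gap}(\theta)$ be the difference between the two largest means. We write $\mathbb P_\theta$ for probability given $\theta$, $\mathbb E[X;E]$ for $\mathbb E[X1_E]$, and $L=\ln T$. Throughout, $K$ and $f$ are fixed and $T\to\infty$. Constants $C$ depend only on $K$ and $f$.

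In round $t\le T$, a new risk-neutral agent pulls an arm $A_t$. Let $H_t=(A_1,\dots,A_t)$, which is empty for $t\le0$. The cumulative counts of each round are published with a delay $\omega\ge1$, so agent $t$ sees $H_{t-\omega}$.

A broker commits to a policy and offers agent $t$ a price $P_t$, which may be negative. If she accepts, she pays, pulls the arm the broker names, and gives the broker her observation. The contract is binding and observations are genuine. If she declines, she pays nothing and pulls any arm. The broker may spend a subsidy $S\ge0$ in expectation. The market is *self-financing* when $S=0$.

### B. Problem Formalization

A policy chooses $A_t$ from past pulls, past rewards and independent randomness. Let $R^*$ be the infimum, over policies and payments, in the problem

$$
\begin{aligned}
\text{Minimize:}\quad&R=\sum\nolimits_t\mathbb E\,\Delta_{A_t}&&(1)\\
\text{Subject to:}\quad&\mathbb E[\theta_{A_t}-P_t\mid H_{t-\omega}]\ge\max\nolimits_b\mathbb E[\theta_b\mid H_{t-\omega}]\quad\forall t,&&(2)\\
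&\sum\nolimits_t\mathbb E P_t\ge-S.&&(3)
\end{aligned}
$$

Constraint (2) holds in every equilibrium of every mechanism that agents may stay out of, whatever messages and transfers it uses.

Define

$$V_t=\mathbb E\max_b\mathbb E[\theta_b\mid H_t],\qquad G=\mathbb E\theta^*-V_0>0,\qquad D=\sum_{t=1}^T(V_t-\mathbb E\theta_{A_t}).$$

We call $D$ the *exposure* of the policy. It is the total advantage of an imitator who sees each pull just before making her own.

*Lemma 1:* A policy admits payments satisfying (2) and (3) if and only if $\Pi_\omega:=\sum_t(\mathbb E\theta_{A_t}-V_{t-\omega})\ge-S$. Prices depending only on the public record then suffice. Moreover, $\Pi_\omega$ is nondecreasing in $\omega$, and

$$\omega G-D-2\omega R/T\ \le\ \Pi_\omega\ \le\ \omega G-D,\tag{4}$$

where the first inequality assumes $\omega\le T/2$.

*Proof:* By (2), expected revenue is at most $\Pi_\omega$. The prices
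$$P_t=\mathbb E[\theta_{A_t}\mid H_{t-\omega}]-\max_b\mathbb E[\theta_b\mid H_{t-\omega}]$$
attain this amount and reveal nothing new. Since $V_t$ is nondecreasing in $t$, $\Pi_\omega$ is nondecreasing in $\omega$. Telescoping gives
$$\Pi_\omega+D=\sum_{t=T-\omega+1}^{T}(V_t-V_0).$$
Finally, $V_t\le\mathbb E\theta^*$, and repeating a uniformly chosen earlier pull shows that $V_t\ge\mathbb E\theta^*-R/t$ for $t\ge1$. □

For an event $E$, put $\Phi_a(E)=\max_b\mathbb E[\theta_b-\theta_a;E]$. Then

$$D=\sum_{t}\sum_{h\in\{1,\dots,K\}^t}\Phi_{h_t}(H_t=h).\tag{5}$$

Call $E$ *balanced* if $\mathbb E[\theta_b;E]$ is the same for every $b$. To *commit* means to pull, until the end, the arm with the highest posterior mean given the broker's current information. The following facts are immediate.

- **(E1)** $\Phi_a$ is subadditive over disjoint unions. We may therefore bound (5) by splitting its events into pieces.
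- **(E2)** $0\le\Phi_a(E)\le\mathbb E[\Delta_a;E]\le\mathbb P(E)$.
- **(E3)** Adding a disjoint balanced event to $E$ does not change $\Phi_a(E)$.
- **(E4)** Pulls after a commitment, split by the time of commitment, contribute zero.

Two constants appear in the main theorem. For the first, let
$$p_a(x)=\int f(\theta)\big|_{\theta_a=\max_{b\ne a}\theta_b-x}\,d\theta_{-a},\qquad c^*=\frac12\sum_ap_a(0),$$
with $f=0$ outside the cube. The function $p_a$ is the density of $\Delta_a$ on $x>0$. It is bounded and satisfies $p_a(x)=p_a(0)+O(x)$. The number $c^*$ is Lai's constant for Bayesian regret [9].

The second constant comes from a problem without sampling noise. A *schedule* consists of a step length $\eta>0$ and a random word $W$ over the arms. The word takes finitely many values and may depend on $\theta$ arbitrarily. Its cost is

$$\eta\sum_{h\text{ nonempty}}\Phi_{\operatorname{last}(h)}(W\text{ begins with }h).\tag{6}$$

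Let $n_a$ be $\eta$ times the number of occurrences of $a$ in $W$. The schedule *certifies* $\theta$ if $n_a>2/\Delta_a^2$ for every $a\ne a^*$. This is the Lai–Robbins requirement [10], in units of $\ln T$. Let $\kappa(\delta)$ be the infimum cost of schedules that certify with probability at least $1-\delta$, and define

$$\kappa=\lim_{\delta\downarrow0}\kappa(\delta).\tag{7}$$

A long fixed word shows that each $\kappa(\delta)$ is finite. We will see that $\kappa$ is finite too, although the average Lai–Robbins constant $\mathbb E\sum_{a\ne a^*}2/\Delta_a$ is infinite.

**TABLE I. Main notation.**

| Symbol | Meaning |
|---|---|
| $\omega$, $S$ | publication delay and outside subsidy |
| $G$, $F$ | value of knowing the best arm, and funding $F=S+\omega G$ |
| $R$, $D$ | Bayesian regret and exposure |
| $c^*$, $\kappa$ | Lai's constant and the scheduling constant |

## III. Solution to the Market Problem

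By Lemma 1, we need a policy with small regret and small exposure. Ours has a scheduling stage of $O(L)$ rounds, followed by an elimination stage.

### A. Scheduling Stage

The broker follows a nearly optimal schedule and commits if the evidence is conclusive. Inconclusive runs are rare but long, so they must be balanced before they continue. We use two tools.

The first is a test. Consider a block of fresh rewards with predetermined counts $k_a$ and empirical means $\hat\mu_a$. The block *passes* if all counts are positive and some arm $\hat a$ satisfies
$$\hat\mu_{\hat a}-\hat\mu_b>\sqrt{2L(1/k_{\hat a}+1/k_b)}\qquad\text{for all }b\ne\hat a.$$

- **(T1)** It passes with $\hat a\ne a^*$ with probability at most $K/T$, by the Gaussian tail bound. The posterior-best arm is at least as good as $\hat a$ in conditional expectation. Hence commitments made after a passed test add at most $K$ to the regret.
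- **(T2)** If $k_a/L\to n_a$, it passes with $\mathbb P_\theta$-probability tending to one whenever
$$\Delta_a^2>2/n_a+2/n_{a^*}\qquad\text{for all }a\ne a^*.\tag{8}$$
- **(T3)** If all $k_a=O(L)$ and $\operatorname{gap}(\theta)\le L^{-1/5}$, it passes with probability at most $T^{-1/2}$ for large $T$. Indeed, $\hat a$ must beat one of the top two arms, which requires noise of $(1-o(1))\sqrt{2L}$ standard deviations.

The second tool balances an event by adding instances from near the corners $e_1,\dots,e_K$ of the cube.

*Lemma 2:* Let $B_1,\dots,B_K$ be disjoint events with $\|\mathbb E[\theta\mid B_b]-e_b\|_\infty\le1/(8K)$. Let $y\in\mathbb R^K$ and $s>0$ satisfy $\|y\|_\infty\le s\le\frac14\min_b\mathbb P(B_b)$. Using independent coins, one can select an event $B\subseteq\bigcup_bB_b$ such that $0<\mathbb P(B\cap B_b)<4s$ for every $b$, and
$$y+\mathbb E[\theta;B]=2s\mathbf 1.$$

*Proof:* Let $J$ be the matrix with columns $\mathbb E[\theta\mid B_b]$. In the $\ell_\infty$ operator norm, $\|J-I\|\le1/8$, so $\|J^{-1}-I\|\le1/7$. The entries of $2s\mathbf 1-y$ lie in $[s,3s]$. Those of $x=J^{-1}(2s\mathbf 1-y)$ therefore lie in $[4s/7,24s/7]$. On $B_b$, select with probability $x_b/\mathbb P(B_b)$. □

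We always take $B_b$ inside the *corner event* $\{\|\hat\mu-e_b\|_\infty<1/(10K)\}$. If $\mathbb P(B_b)$ stays bounded away from zero as the sample sizes grow, the hypothesis on conditional means eventually holds, because $\mathbb E\|\hat\mu-\theta\|_\infty\to0$.

### B. Elimination Stage

A *sweep* pulls each active arm once, in index order. Let $\mu_a(s)$ be the mean of the first $s$ fresh rewards of arm $a$.

*Basic elimination* [11] removes an arm after sweep $s$ if it trails the leader by more than $2\sqrt{6L/s}$. With probability at least $1-2K/T^2$, all estimates are within $\sqrt{6L/s}$ of the truth. The expected number of sweeps containing a suboptimal arm $a$, among the first $T$, is thus at most $\min\{T,2+96L/\Delta_a^2\}$ for large $T$. Integrating over the prior gives regret $O(L^2)$.

To attain $c^*$, we eliminate earlier and keep the option of reversing a mistake. Set
$$s_0=\lceil L^{3/2}\rceil,\qquad u(s)=\sqrt{\frac{2(\ln(T/s)+\sqrt L)}{s}},\qquad v(s)=\sqrt{\frac{2\sqrt L}{s}}.$$
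For $s\le T$ we have $v(s)\le u(s)\le\sqrt{4L/s}$.

### C. Detailed Algorithms

**Algorithm 1: Symmetric Elimination.** Start with all arms active and perform sweeps. After each sweep $s\ge s_0$:

1. Let $\mu^{\max}$ be the largest $\mu_a(s)$ among active arms.
2. If $\mu^{\max}+v(s)<U_b$ for a previously removed arm $b$, raise an *alarm*. Run basic elimination on all arms, with fresh rewards, until the end.
3. Otherwise, remove every active $a$ with $\mu_a(s)+u(s)<\mu^{\max}-v(s)$, and store $U_a=\mu_a(s)+u(s)$.

The complete policy needs two sets of parameters.

*Parameters depending only on the prior.* Take a large fixed number $m_1$ of samples of each arm, and apply Lemma 2 to the corner events with $y=0$. This gives a balanced event $B^\circ$ with $0<\mathbb P_\theta(B^\circ)<1$ for every $\theta$. Let $\nu_1$ and $\nu_2$ be the laws of $\theta$ given $B^\circ$ and given its complement. Both have positive densities. Put
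$$\zeta=\tfrac1{24}\min_{i,b}\nu_i\big(\|\theta-e_b\|_\infty<1/(10K)\big)>0.$$
Choose $M\ge9$ with $\nu_i(\operatorname{gap}(\theta)\le2/\sqrt M)\le\zeta$ for $i=1,2$.

*Parameters depending also on a small $\delta>0$.* Take a schedule of cost at most $\kappa(\delta)+\delta$ that certifies with probability at least $1-\delta$. Append a long run of $a^*$ to its word. By (E1) and (E2) the cost does not increase, and (8) now holds with probability at least $1-2\delta$.

The broker does not know $\theta$, so it simulates this schedule. Let $q_w(\theta)=\mathbb P(W=w\mid\theta)$, and let $\mathcal X$ consist of $m_0\ge m_1$ samples of each arm. The broker draws word $w$ with probability $\mathbb E[q_w(\theta)\mid\mathcal X]$. By martingale convergence, this tends to $q_w(\theta)$ in mean as $m_0\to\infty$. The joint law of $\theta$ and the word therefore converges in total variation.

There are finitely many words, so we can fix $m_0$ such that the simulated word has cost at most $\kappa(\delta)+2\delta$ and satisfies (8) with probability at least $1-3\delta$. From now on $W$ denotes the simulated word and $\mathcal W$ its range. Put
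$$\delta_w=\mathbb P(W=w,\text{ (8) fails})+\frac{\delta}{|\mathcal W|},\qquad r=\frac{\sum_w\delta_w}{\zeta\,\mathbb P(B^\circ)}\le C\delta.$$
We take $\delta$ small enough that $r<1$. None of these parameters depends on $T$.

**Algorithm 2: The Broker's Policy.**

1. Pull each arm $m_0$ times.
2. With probability $1-r$, make this a *regular* run and draw $W$. Otherwise it is a *reserve* run. A reserve run on $B^\circ$ is a *decoy*, and draws a word $w$ independently, with probability proportional to $\delta_w$. Other reserve runs go to Step 4.
3. Play the word, repeating each letter $\lceil\eta L\rceil$ times. A regular run commits if this block passes the test.
4. The remaining runs form one group for each word and one group for the reserve runs that skipped Step 3. Perform $\lceil ML\rceil$ full sweeps and test this new block. In each group, retain all runs that fail, together with passing runs selected by Lemma 2 to balance the retained event. All other runs commit.
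5. On retained runs, start Algorithm 1 with fresh rewards.

The groups are events whose probabilities the broker calculates from the prior. Decoys add no exposure in Step 3, because they are balanced. They ensure that every group has enough corner instances in Step 4.

### D. Theoretical Analysis

We first prove the lower bounds and then analyze the two algorithms. Let $N_a$ be the number of pulls of arm $a$.

We use the standard change of measure [10]. Suppose $\theta'=\theta+de_a$, and an event $Q$ depends on arm $a$ only through at most its first $m$ rewards. For $j\le m$ rewards, the log-likelihood ratio is Gaussian under $\theta$, with mean $jd^2/2$ and variance $jd^2$. Hence, for $z>0$,

$$\mathbb P_\theta(Q)\le e^{md^2/2+z|d|\sqrt m}\,\mathbb P_{\theta'}(Q)+e^{-z^2/2}.\tag{9}$$

*Lemma 3:* Fix $\gamma\in(0,1)$. Consider a policy with regret at most $\bar R$, where $\bar R\ge1$. For $x\in(0,1]$, put $d=(1+\gamma)x$, $\Lambda=\ln(Tx^2/\bar R)$, and
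$$\Sigma_a(x)=\{\theta:\ x/(1+\gamma)<\Delta_a\le x,\ \theta_a+d\le1\}.$$
As $\Lambda\to\infty$, uniformly over the policy and $x$,
$$\mathbb P\big(\theta\in\Sigma_a(x),\ N_a<2(1-\gamma)\Lambda/d^2\big)=x\cdot o(1).$$

*Proof:* Let $m=2(1-\gamma)\Lambda/d^2$. Then $m\le2\Lambda e^{-\Lambda}T\le T/2$ for large $\Lambda$. For $\theta\in\Sigma_a(x)$, arm $a$ is best by at least $\gamma x$ under $\theta'=\theta+de_a$. There, $N_a<m$ causes regret at least $\gamma xT/2$. Since $f$ is bounded above and below,
$$\int_{\Sigma_a(x)}\mathbb P_{\theta'}(N_a<m)f(\theta)\,d\theta\le\frac{C\bar R}{\gamma xT}=\frac{Cxe^{-\Lambda}}{\gamma}.$$
The event $\{N_a<m\}$ depends on at most $m$ rewards of $a$. Applying (9) with $z=\Lambda^{1/4}$ bounds the desired probability by
$$Cx\big(\gamma^{-1}e^{-\gamma\Lambda+\sqrt2\Lambda^{3/4}}+e^{-\sqrt\Lambda/2}\big).\qquad\square$$

Part (a) of the next lemma is Lai's bound [9]. We include its proof for our assumptions.

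*Lemma 4:* (a) Every policy has $R\ge(c^*-o(1))L^2$.

(b) Along any sequence of horizons and policies with $R/T\to0$, we have $\liminf D/\ln(T/R)\ge\kappa$.

*Proof:* Fix a small $\gamma$ and let $x_j=(1+\gamma)^{-j}$ for $j\ge0$.

(a) We may assume $R\le\bar R=L^3$. For $x_j\in[T^{-1/2+\gamma},1/L]$, we have $\Lambda=(1-o(1))\ln(Tx_j^2)\to\infty$ and
$$\mathbb P(\Sigma_a(x_j))=\Big(\frac{\gamma\,p_a(0)}{1+\gamma}+o(1)\Big)x_j,$$
both uniformly. By Lemma 3, pulls of $a$ on this set cause regret at least $(1-O(\gamma)-o(1))\,2\gamma p_a(0)\ln(Tx_j^2)$. The logarithms sum to $(1-O(\gamma)-o(1))L^2/(4\gamma)$. Sum over $a$ and let $\gamma\to0$.

(b) Let $\ell=\ln(T/R)$. By (a), we can take $\bar R=R$. For fixed $j$, $\Lambda=\ell+O(1)$. If $\theta^*\le1-3\gamma$ and $\Delta_a\in(x_{j+1},x_j]$, then $\theta\in\Sigma_a(x_j)$. Finitely many $j$ cover all gaps above $\gamma$. Thus, with probability $1-O(\gamma)-o(1)$,
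$$N_a\Delta_a^2>2\beta\ell\quad\text{for all }a\ne a^*,\qquad\text{where }\beta=\frac{1-2\gamma}{(1+\gamma)^4}.$$
So $H_T$, with step length $1/(\beta\ell)$, is a schedule that certifies with this probability. By (5) and (6), its cost is $D/(\beta\ell)$. For any $\delta>0$, small $\gamma$ and large $T$, this gives $D\ge\beta\ell\,\kappa(\delta)$. Let $\gamma\to0$ and then $\delta\to0$. □

*Lemma 5:* (a) Algorithm 1 has regret at most $(c^*+o(1))L^2$.

(b) Suppose it starts with fresh rewards on a balanced event $E$, on which the starting round and all earlier pulls are fixed. Suppose that $\mathbb P_\theta(E)=q(\theta)+O(T^{-1/2})$ uniformly over $\operatorname{gap}(\theta)\le L^{-1/5}$, where $q$ is Lipschitz and independent of $T$. Then its pulls contribute $O(L^{3/4})$ to the exposure.

*Proof:* We may let the algorithm run for $T$ full sweeps. In this proof, $N_a$ counts only pulls made before an alarm.

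*Step 1: Concentration.* Let $\Gamma$ be the event that $|\mu_a(s)-\theta_a|\le v(s)$ for all $a$ and $s\le T$. Let $Z=\max_{s\le T}(\theta^*-\mu_{a^*}(s)-u(s))$.

Cover $[1,T]$ by $O(L^2)$ intervals $[s',s'']$ with $s''=(1+1/L)s'$. Let $\lambda$ be nonincreasing with values in $[0,2L]$, and let $x\ge0$. Consider a deviation of $\mu_a(s)$ by $\sqrt{2\lambda(s)/s}+x$ in a given direction. By the Gaussian maximal inequality, the probability that it occurs somewhere in one interval is at most
$$\exp\Big(-\frac{\lambda(s'')+s'x^2/2}{1+1/L}\Big)\le e^{2-\lambda(s'')-s'x^2/4}.$$
Use $\lambda=\sqrt L$ and $\lambda(s)=\ln(T/s)+\sqrt L$, and note that $s'e^{-s'x^2/4}\le2/x^2$. With $\epsilon_T=CL^2e^{-\sqrt L}$, we get

$$\mathbb P_\theta(\Gamma^c)\le\epsilon_T,\qquad\mathbb P_\theta(Z\ge x)\le\frac{\epsilon_T}{Tx^2}.\tag{10}$$

*Step 2: Runs in $\Gamma$.* On $\Gamma$, the best arm is never removed. Every stored index is below $\theta^*\le\mu^{\max}+v(s)$, so there is no alarm.

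If a suboptimal $a$ survives sweep $s\ge s_0$, then $\Delta_a\le u(s)+3v(s)$. This implies $s\Delta_a^2\le2\ln(T/s)+CL^{3/4}$. Either $s\Delta_a^2<1$ or $T/s\le T\Delta_a^2$. Therefore

$$N_a\le\max\Big\{s_0,\ \frac{2\ln_+(T\Delta_a^2)+CL^{3/4}}{\Delta_a^2}\Big\}\quad\text{on }\Gamma.\tag{11}$$

In particular, on $\Gamma$, $N_a>s_0$ implies $N_a\le CL/\Delta_a^2$ and $\Delta_a\le\bar x:=CL^{-1/4}$.

*Step 3: Runs outside $\Gamma$.* Suppose $N_a>s\ge s_0$. After sweep $s$ we have $\mu^{\max}\ge\theta^*-Z-u(s)$. If $a^*$ is active, this follows from the definition of $Z$. If it was removed earlier, it follows from $U_{a^*}\ge\theta^*-Z$ and the absence of an alarm. Since $a$ survives,
$$\mu_a(s)\ge\theta^*-Z-3u(s).$$
Take $s_1=\max\{s_0,\lceil576L/\Delta_a^2\rceil\}$. If $s_1<T$, then $3u(s_1)\le\Delta_a/4$. So $N_a>s_1$ requires $Z\ge\Delta_a/2$ or $\mu_a(s_1)-\theta_a\ge\Delta_a/4$. The latter has probability at most $T^{-18}$. By (10),
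$$\mathbb E_\theta[N_a;\Gamma^c]\le\epsilon_Ts_1+4\epsilon_T/\Delta_a^2+T^{-17}.$$
Multiply by $\Delta_a$ and integrate, using $N_a\le T$ where $\Delta_a<1/T$. This gives

$$\mathbb E[\Delta_aN_a;\Gamma^c]=O(\epsilon_TL^2+1/T)=o(1).\tag{12}$$

An alarm has probability at most $\epsilon_T$ for every $\theta$. Pulls after it thus add $O(\epsilon_TL^2)=o(1)$ to the regret and, by (E2), to the exposure.

*Step 4: Regret.* Gaps below $T^{-1/2}$ contribute $O(1)$. By (11) and (12), the regret is at most
$$O(s_0)+\sum_a\int_{T^{-1/2}}^1\frac{2\ln(Tx^2)+CL^{3/4}}{x}\,p_a(x)\,dx=c^*L^2+O(L^{7/4}).$$

*Step 5: Exposure.* The first $s_0$ sweeps contribute zero because $E$ is balanced. For a sweep $s>s_0$ before any alarm, split $E$ according to the sequence $\sigma$ of active sets in sweeps $1,\dots,s$. Put $g(\theta)=f(\theta)\mathbb P_\theta(E)$. The pull of an active arm $a$ contributes at most $\sum_b(I_{ab}(\sigma))_+$, where
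$$I_{ab}(\sigma)=\int(\theta_b-\theta_a)\,g(\theta)\,\mathbb P_\theta(\sigma)\,d\theta.$$

Suppose first that $b$ is active too. Let $\theta^{ab}$ be $\theta$ with coordinates $a$ and $b$ exchanged. The removal and alarm rules are symmetric, so $\mathbb P_\theta(\sigma)=\mathbb P_{\theta^{ab}}(\sigma)$. Hence
$$I_{ab}(\sigma)=\frac12\int(\theta_b-\theta_a)\big(g(\theta)-g(\theta^{ab})\big)\mathbb P_\theta(\sigma)\,d\theta.$$
Over all such $s$ and $\sigma$, the probabilities $\mathbb P_\theta(\sigma)$ sum to $\mathbb E_\theta(\min\{N_a,N_b\}-s_0)_+$.

Take absolute values and consider the region $\theta_a<\theta_b$, where $\theta_b-\theta_a\le\Delta_a$. The other region is handled by exchanging the names of the arms. The contribution of $\Gamma^c$ is $o(1)$ by (12). On $\Gamma$, only $\Delta_a\le\bar x$ matters. There $\operatorname{gap}(\theta)\le L^{-1/5}$, so $|g(\theta)-g(\theta^{ab})|=O(\Delta_a+T^{-1/2})$. The total is
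$$O\Big(\int_0^{\bar x}x\,(x+T^{-1/2})\min\{T,L/x^2\}\,dx\Big)=O(L^{3/4}).$$

Suppose instead that $b$ has been removed. Bound $(\theta_b-\theta_a)g$ by $(\theta_b-\theta_a)_+f$. Again $\Gamma^c$ contributes $o(1)$. On $\Gamma$ we have $b\ne a^*$, so only $0<\Delta_b<\Delta_a\le\bar x$ matters. Two positive gaps have a bounded joint density. The total is therefore
$$O\Big(\int_0^{\bar x}x\cdot x\cdot\frac{L}{x^2}\,dx\Big)=O(L^{3/4}).\qquad\square$$

*Lemma 6:* For each small fixed $\delta>0$, Algorithm 2 is well defined for large $T$ and satisfies
$$R\le(c^*+o(1))L^2,\qquad D\le(\kappa(\delta)+C\delta+o(1))L.$$

*Proof:* We first check that Step 4 can be carried out. On each group, the unnormalized law of $\theta$ has the form $\rho\nu_i+\xi$, where $\rho>0$ is independent of $T$ and $\xi$ is a measure of mass at most $\zeta\rho$. For the group of word $w$, the decoys give $\rho=\delta_w/\zeta$. Its failed regular runs have mass at most $\delta_w$ for large $T$, by (T2) and dominated convergence. For the other group, $\xi=0$. The values of $\rho$ sum to $r$.

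Let $Y$ be the event of belonging to a given group and failing the test in Step 4. By (T2) and the choice of $M$,
$$\mathbb P(Y)\le2\zeta\rho+o(1)\le3\zeta\rho.$$
Let $B_b$ be the event of belonging to the group, passing, and lying in corner $b$. Then $\mathbb P(B_b)\ge24\zeta\rho-o(1)$. Lemma 2 applies with $y=\mathbb E[\theta;Y]$ and $s=3\zeta\rho$, and makes $Y\cup B$ balanced.

Each retained event also satisfies the other hypotheses of Lemma 5(b). Its earlier pulls are fixed. Let $q(\theta)$ be the probability of drawing the group's word in Step 2, or of skipping Step 3 for the other group. This function is independent of $T$. It is Lipschitz because it is the expectation of a bounded function of a fixed number of Gaussian samples. When $\operatorname{gap}(\theta)\le L^{-1/5}$, (T3) shows that the probability of being retained in the group differs from $q(\theta)$ by at most $2T^{-1/2}$.

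Steps 1–4 last $O(L)$ rounds, and commitments add at most $2K$ to the regret. The retained events are disjoint and Step 5 uses fresh rewards. Lemma 5(a) therefore gives the bound on $R$.

For $D$, we use (E1) to treat the steps separately.

- Step 1 contributes at most $Km_0$.
- In Step 3, the decoys whose words have a given prefix form a balanced event. By (E3) and (6), this step contributes at most $(\lceil\eta L\rceil/\eta)(\kappa(\delta)+2\delta)$.
- Step 4 is reached with probability at most $(1+\zeta)r$. By (E2), it contributes at most $(1+\zeta)rK\lceil ML\rceil\le C\delta L$.
- Commitments contribute zero by (E4).
- Step 5 contributes $o(L)$ for each of finitely many groups, by Lemma 5(b). □

Lemmas 4(b) and 6 imply $\kappa\le\kappa(\delta)+C\delta<\infty$. Letting $\delta\to0$ sufficiently slowly with $T$, we obtain policies with

$$R=(c^*+o(1))L^2,\qquad D=(\kappa+o(1))L.\tag{13}$$

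***Theorem 1:*** In the model of Section II, let $\omega$ and $S$ depend on $T$, and put $F=S+\omega G$.

(i) If $\liminf F/\ln T>\kappa$, then $R^*=(c^*+o(1))\ln^2T$. This is also the optimum without constraints (2) and (3).

(ii) If $\kappa>0$, $F\to\infty$ and $\limsup F/\ln T\le\kappa$, then
$$R^*=T\exp\big(-(1+o(1))F/\kappa\big).$$

(iii) If $\kappa>0$ and $F$ is bounded, then $R^*=\Theta(T)$.

The upper bounds are attained with prices that depend only on the public record.

*Proof:* (i) Suppose $F\ge(\kappa+\epsilon)L$. Since $\Pi_\omega$ is nondecreasing, we may replace $\omega$ by $\min\{\omega,\lceil(\kappa+\epsilon)L/G\rceil\}$, which preserves this inequality. By (4), the policies in (13) satisfy $\Pi_\omega+S\ge\epsilon L-o(L)$, so they are feasible. Lemma 4(a) gives the lower bound.

(ii) Fix $\epsilon\in(0,1)$ and put $T'=\lfloor e^{(1-\epsilon)F/\kappa}\rfloor$, which is eventually at most $T$. Run the policy in (13) for horizon $T'$, then commit. The exposure is at most $(1-\epsilon+o(1))F$.

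Committing is at least as good as repeating a random earlier pull. Hence
$$R/T=O(\ln^2T'/T')=e^{-(1-\epsilon-o(1))F/\kappa}.$$
Since $\omega\le F/G=O(L)$, (4) gives $\Pi_\omega+S\ge(\epsilon-o(1))F$. The policy is feasible, and $\epsilon\to0$ proves the upper bound.

Conversely, every feasible policy has $D\le F$ by (4). For feasible policies with $R\le2R^*$ we now know that $R/T\to0$. Lemma 4(b) gives $\ln(T/R)\le(1+o(1))F/\kappa$.

(iii) If feasible policies had $R/T\to0$ along a subsequence, Lemma 4(b) would force $D\to\infty$, contradicting $D\le F$. Always pulling the arm with the highest prior mean is feasible and has regret at most $T$. □

For example, let $\kappa>0$, $S=0$ and $\omega\sim\alpha(\kappa/G)\ln T$. The optimal regret is $T^{1-\alpha+o(1)}$ for $0<\alpha<1$, and it is asymptotic to the planner's regret for $\alpha>1$.

## IV. Evaluation

### A. Value of the Threshold

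***Theorem 2:*** Number the arms so that arm 1 has the highest prior mean. Then
$$2\sum_a(\mathbb E\theta_1-\mathbb E\theta_a)\le\kappa<\infty,$$
and $\kappa=0$ if and only if all prior means are equal.

For $K=2$, put $X=\theta_1-\theta_2$ and let $x_0\in(0,1]$ be the unique solution of $\mathbb E[X;X\le x_0]=0$. Then

$$\kappa=\mathbb E\Big[\frac2X;\ X>x_0\Big].\tag{14}$$

*Proof:* Finiteness was shown after Lemma 6. If the prior means are equal, every fixed word costs zero, so $\kappa=0$.

Fix a schedule, an arm $a$ and $s>0$. For every $\lambda\in[0,1]$ we have $\Phi_a(E)\ge\lambda\,\mathbb E[\theta_1-\theta_a;E]$. At a prefix ending in the $j$-th occurrence of $a$, take
$$\lambda=\frac{\min\{\eta j,s\}-\min\{\eta(j-1),s\}}{\eta}.$$
The prefixes ending in $a$ then cost at least

$$\mathbb E\big[(\theta_1-\theta_a)\min\{n_a,s\}\big].\tag{15}$$

Take $s=2$. If $\theta$ is certified and $\theta_1>\theta_a$, then $n_a>2$. So (15) is at least $2\mathbb E[\theta_1-\theta_a]-2\delta$ when certification has probability at least $1-\delta$. Summing over $a$ proves the general lower bound.

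Now let $K=2$. The function $x\mapsto\mathbb E[X;X\le x]$ is continuous and strictly increasing on $[0,1]$. It is negative at $0$ and nonnegative at $1$, so $x_0$ is well defined.

Take $a=2$ and $s=2/x_0^2$ in (15). On certified instances, the integrand is at least $sX$ when $X\le x_0$, and at least $2/X$ when $X>x_0$. Hence $\kappa(\delta)\ge\mathbb E[2/X;X>x_0]-\delta s$.

For the upper bound, on $X>x_0$ use the word consisting of $\lfloor2/(\eta X^2)\rfloor+1$ copies of arm 2. On $X\le x_0$, use one fixed word containing both arms many times. This certifies with probability as close to one as desired. The event $\{X\le x_0\}$ is balanced, so by (E2) and (E3) the cost is at most $\mathbb E[2/X;X>x_0]+\eta$. Let $\eta\to0$. □

In (14), the broker pays the Lai–Robbins cost only on instances where the favorite wins by more than $x_0$. Removing these instances leaves a tie, and the remaining exploration is free to first order.

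### B. Comparison with Two Baselines

The first baseline shares experience: each reward is published together with its pull.

***Theorem 3:*** Modify the model so that $H_t$ also contains the first $t$ rewards. There is a constant $c>0$, depending on the prior, such that feasible policies with $R/T\to0$ satisfy $F\ge c\ln^2(T/R)$ for large $T$. If $F\to\infty$ and $F=o(\ln^2T)$, then $R^*=Te^{-\Theta(\sqrt F)}$.

*Proof:* Lemma 1 holds unchanged. If $\pi(t)$ is the posterior mean after round $t$, then
$$D=\sum_t\mathbb E\big[\max_b\pi_b(t)-\pi_{A_t}(t)\big],$$
and every integrand is nonnegative. Put $\ell=\ln(T/R)$. We show that $D=\Omega(\ell^2)$.

The posterior density is at most $C$ times a product of truncated Gaussian densities, with a uniform factor for each unpulled arm. Suppose arm $a$ has $s\ge1$ pulls with mean $\mu_a(s)$. Under its factor, the distance to the point of $[0,1]$ nearest $\mu_a(s)$ is stochastically dominated by $|N(0,1/s)|$. Therefore
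$$|\pi_a(t)-\theta_a|\le|\mu_a(s)-\theta_a|+C/\sqrt s.$$

Fix a scale $x=(2/3)^j\in[e^{-\ell/4},1/10]$. Call an arm *accurate from $m$* if the right side is at most $x/6$ for all $s\ge m$. Recall the maximal inequality
$$\mathbb P_\theta\Big(\sup_{s\ge m}|\mu_a(s)-\theta_a|\ge y\Big)\le2e^{-my^2/2}.$$
For a large constant $C_0$, an arm is accurate from $k_0=\lceil C_0/x^2\rceil$ with probability at least $7/8$. It is accurate from $k=\lfloor\ell/(9x^2)\rfloor$ with probability $1-o(1)$.

Let $\Omega_x$ be the set where $\theta_1\in[1/2,3/4]$, $\theta_2-\theta_1\in(2x/3,x]$, and all other means are at most $1/4$. Its volume is $\Theta(x)$. Let $\theta'$ be obtained by replacing $\theta_2$ with $2\theta_1-\theta_2$. Lemma 3 with $\gamma=1/2$ and $\Lambda\ge\ell/2$ gives, uniformly in $x$,

$$\int_{\Omega_x}\big(\mathbb P_\theta(N_1<2k)+\mathbb P_{\theta'}(N_2<2k)\big)\,d\theta=x\cdot o(1).\tag{16}$$

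Let $Q$ be the event that arm 1 reaches $k$ pulls while arm 2 has fewer than $k_0$. There are two cases for $\theta\in\Omega_x$.

- Suppose $\mathbb P_\theta(Q)\le1/2$. Consider the event that $Q$ fails, $N_1\ge2k$, arm 1 is accurate from $k$, and arm 2 is accurate from $k_0$. Its $\mathbb P_\theta$-probability is at least $3/8-o(1)-\mathbb P_\theta(N_1<2k)$. On it, pulls $k+1,\dots,2k$ of arm 1 each contribute at least $x/3$.
- Suppose $\mathbb P_\theta(Q)>1/2$. By (9) with $m=k_0$, $|d|\le2x$ and $z=2$, we have $\mathbb P_{\theta'}(Q)\ge c_0$ for a constant $c_0>0$. Consider the event that $Q$ holds, $N_2\ge2k$, and both arms are accurate from $k$. Its $\mathbb P_{\theta'}$-probability is at least $c_0-o(1)-\mathbb P_{\theta'}(N_2<2k)$. On it, pulls $k+1,\dots,2k$ of arm 2 each contribute at least $x/3$.

By (16), $\Omega_x$ and its reflection contribute $\Omega(x\cdot kx)=\Omega(\ell)$. These sets are disjoint across the $\Theta(\ell)$ scales. Hence $F\ge D=\Omega(\ell^2)$.

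For the upper bound, run Algorithm 1 for horizon $T'=\lfloor\exp\sqrt{F/(2c^*)}\rfloor$ and act greedily afterwards. The exposure of the first part is at most its regret, which is at most $(1/2+o(1))F$. Each greedy round contributes $V_t-V_{t-1}$, and these terms sum to at most one. As in Theorem 1(ii), $R/T=O(\ln^2T'/T')$, and (4) shows feasibility. □

The second baseline keeps rewards private but uses neither money nor contracts. Each agent sees all earlier pulls and a recommendation, and chooses freely.

***Theorem 4:*** In this setting, regret $o(T)$ is attainable in equilibrium if and only if all prior means are equal. In that case the optimal regret is $\Theta(\ln^2T)$.

*Proof:* An equilibrium satisfies (2) and (3) with $\omega=1$, $S=0$ and zero prices. If the means are unequal, Theorems 1(iii) and 2 give linear regret.

Suppose the means are equal. By (5), following the recommendations of a policy with $D=0$ is an equilibrium. In view of Lemma 4(a), it remains to construct such a policy with $R=O(L^2)$.

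Perform $\lceil M'L\rceil$ full sweeps, which have zero exposure, and apply the test. Let $Y$ be the failure event and put $z_a=\mathbb E[\Delta_a;Y]>0$. By (T2), a large constant $M'$ makes $\limsup\mathbb P(Y)$ as small as we wish. The passing corner events have probability bounded below independently of $M'\ge9$.

Split each passing corner event into $K$ equal random parts. Lemma 2, with $y=-z_ae_a$ and $s=z_a$, gives disjoint passing events $E_1,\dots,E_K$ with
$$\mathbb E[\theta;E_a]=z_ae_a+2z_a\mathbf 1,\qquad\mathbb P(E_a)\le4Kz_a.$$

On $Y$, run basic elimination with fresh rewards. Extend its sequence of active sets hypothetically to $T$ sweeps, and let $Q_a$ be the law of that sequence under the weight $\Delta_a1_Y/z_a$. On $E_a$, draw an independent sequence from $Q_a$, play its sweeps while $a$ is active, and then commit. On all other runs, commit immediately.

Fix a sequence $\sigma$ of the first $s$ active sets, with last set $\sigma_s$. Let $E_\sigma$ be the event that the broker is still following $\sigma$ in sweep $s$. Then
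$$\mathbb E[\theta_b;E_\sigma]=\mathbb E[\theta^*;Y,\sigma]-z_bQ_b(\sigma)+\sum_{a\in\sigma_s}z_aQ_a(\sigma)\big(2+1_{\{a=b\}}\big).$$
This equals a constant independent of $b$, minus $z_bQ_b(\sigma)1_{\{b\notin\sigma_s\}}$. Every active arm maximizes it. By (E1) and (E4), $D=0$.

Let $N_a$ be the number of sweeps of the extended sequence that contain $a$. Regret on $Y$ is $O(L^2)$. The sweeps on $E_a$ cost at most
$$\mathbb P(E_a)\,K\,\mathbb E_{Q_a}N_a\le4K^2\,\mathbb E[\Delta_aN_a;Y]=O(L^2).$$
The initial sweeps and the commitments cost $O(L)$. □

## V. Related Work

We first review trading and free riding. The separation between advertised counts and purchased rewards comes from Gao et al. [1]. Their agents are long-lived and budgeted, and trade directly in periodic windows. We use one-time agents, a broker and a rolling delay. Jung et al. [3] showed how much an observer can gain from the counts of a standard learner. We ask how little a learner can concede at a given regret. Barnea et al. [12] sustain cooperation among long-lived agents by withholding verifiable information from deviators.

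We next review incentivized exploration. Kremer et al. [4], Mansour et al. [5] and Sellke and Slivkins [6] hide the history from agents. Frazier et al. [7] characterize the worst-case tradeoff between payments and discounted reward with a public history. Wang and Huang [8] prove logarithmic instance-wise compensation bounds when agents see empirical means. Theorem 3 is a Bayesian counterpart of their result. Theorem 1 shows that withholding the rewards lowers the required Bayesian funding from order $\ln^2T$ to $(\kappa+o(1))\ln T$. Bahar et al. study partial visibility, through a social network [13] or through the predecessor's action and reward [14]. To our knowledge, no earlier work determines the optimal tradeoff between regret and funding when all pulls become public and rewards remain private.

Several ingredients of our proofs are borrowed. The change of measure and the constant $c^*$ are due to Lai and Robbins [10] and Lai [9]. Pooling states until the receiver is indifferent is the basic device of Bayesian persuasion [15], and the cutoff $x_0$ is of the kind used in [4]. Limiting what actions reveal goes back to Aumann and Maschler [16]. Algorithm 1 combines elimination [11], confidence levels of the type used in [9] and [17], and revocable commitment as in [18]. The new elements are the reduction to the scheduling problem (7) and the balancing and symmetry arguments that attain its value.

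## VI. Conclusion

For one-time Bayesian agents and Gaussian arms with a positive Lipschitz prior on a cube, a market for experience can finance asymptotically optimal learning even though every pull eventually becomes public. A logarithmic publication delay suffices. When the prior means differ, we identified its leading constant and the regret exponent for shorter delays.

Our policies depend on the prior and the horizon, and we do not claim that they can be computed efficiently. A closed form for $\kappa$ with three or more arms remains open, as does the threshold for long-lived agents.

## References

[1] G. Gao, H. Huang, J. Wu, S. Huang, and Y. Du, "You can trade your experience in distributed multi-agent multi-armed bandits," in *IEEE/ACM IWQoS*, 2023.

[2] K. J. Arrow, "Economic welfare and the allocation of resources for invention," in *The Rate and Direction of Inventive Activity*. Princeton University Press, 1962.

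[3] C. Jung, S. Kannan, and N. Lutz, "Quantifying the burden of exploration and the unfairness of free riding," in *ACM-SIAM SODA*, 2020.

[4] I. Kremer, Y. Mansour, and M. Perry, "Implementing the 'wisdom of the crowd'," *Journal of Political Economy*, vol. 122, no. 5, 2014.

[5] Y. Mansour, A. Slivkins, and V. Syrgkanis, "Bayesian incentive-compatible bandit exploration," in *ACM EC*, 2015.

[6] M. Sellke and A. Slivkins, "The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity," in *ACM EC*, 2021.

[7] P. Frazier, D. Kempe, J. Kleinberg, and R. Kleinberg, "Incentivizing exploration," in *ACM EC*, 2014.

[8] S. Wang and L. Huang, "Multi-armed bandits with compensation," in *NeurIPS*, 2018.

[9] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Annals of Statistics*, vol. 15, no. 3, 1987.

[10] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, no. 1, 1985.

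[11] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, vol. 7, 2006.

[12] I. Barnea, O. Schlisselberg, and Y. Mansour, "Collaborating in multi-armed bandits with strategic agents," arXiv:2605.13145, 2026.

[13] G. Bahar, R. Smorodinsky, and M. Tennenholtz, "Economic recommendation systems," in *ACM EC*, 2016.

[14] G. Bahar, R. Smorodinsky, and M. Tennenholtz, "Recommendation systems and self motivated users," arXiv:1807.01732, 2018.

[15] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, 2011.

[16] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[17] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

[18] T. Jin, P. Xu, X. Xiao, and Q. Gu, "Double explore-then-commit: Asymptotic optimality and beyond," in *COLT*, 2021.
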